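# Elevator dispatching on a rolling horizon: the cost functions that keep waiting times bounded

Claude

*Autonomous unpublished manuscript*

**Abstract** An elevator group is commonly controlled by solving the static elevator dispatching problem again and again as requests arrive. Minimizing the average waiting time in each of these problems may starve passengers. The usual remedy is to charge a convex cost $f(x)$, such as $x^2$, for a wait of length $x$. We determine for which $f$ this remedy works. We assume that each static problem is solved exactly, without time windows or forced boarding, that requests can be reassigned until they board, and that $f$ is regular, e.g., given by a formula in exponentials and logarithms. Then waiting times stay bounded in every building, under every request stream with bounded bursts and load less than one, if and only if $\log f(x)$ grows faster than $\log x$ and more slowly than $x\log x$. Outside this range they can be unbounded with a single elevator at arbitrarily low load. Thus squared waiting times and all other powers fail, whereas exponential costs succeed. Minimizing the longest wait fails as well. We also give a parameter-free cost function for which, under Poisson arrivals with load less than one, the longest wait up to time $t$ is almost surely $O(\log t\log\log t)$.

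**Keywords** Elevator dispatching problem · Rolling horizon · Reoptimization · Stability · Dial-a-ride

**Mathematics Subject Classification** 90B06 · 90B22 · 90B35 · 90C27

## 1 Introduction

In this paper we determine which objectives of the static elevator dispatching problem (EDP) lead to a stable elevator group when the problem is solved on a rolling horizon. The setting is as follows. Transportation requests are released over time to a group of capacitated elevators. Whenever new requests become known, the controller computes routes that minimize the total cost of the passengers who are waiting. A passenger whose wait, elapsed and planned together, has length $x$ costs $f(x)$. The elevators follow these routes until the next computation. The controller knows nothing about future requests. We ask for which $f$ the waiting times remain bounded whenever the traffic is within the capacity of the group.

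This scheme is the standard way of using a static model in elevator control. The static problem has been solved by genetic algorithms (Tyni and Ylinen 2001) and by exact methods (Tanaka et al. 2005; Hiller et al. 2014). Ruokokoski et al. (2015) gave it a complete mixed integer formulation and studied its polytope. In Sect. 2.2 of that paper they observe that repeated minimization of the average waiting time can let some waits grow without limit. They name nonlinear costs, in particular the sum of squared waiting times, as a way to prevent this, and they use time windows themselves to keep the model linear. Squared waiting times are indeed a common criterion (see, e.g., Crites and Barto 1998; Yu et al. 2010).

The closest theoretical work concerns the online dial-a-ride problem. Hauptmeier et al. (2000) introduced a worst-case notion of reasonable load. They proved that flow times are then bounded if new requests are ignored until the current schedule is finished, but can be unbounded if a shortest schedule is recomputed at every arrival. Krumke and Rambau (2012) gave further examples in which plain reoptimization fails and designed modified policies that are stable. For Poisson arrivals in the plane, Pavone et al. (2009) proved stability of policies that execute a fixed fraction of a shortest tour before replanning. Botros et al. (2023) obtained such a result for tours that minimize a $p$-norm of the waiting times. They note that no guarantee was available for quadratic costs with replanning at every arrival.

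These stability results come from restricting what the controller may reoptimize. To our knowledge it has not been known whether a cost function alone can make unrestricted reoptimization stable, nor which ones do. We show that a regular convex $f$ does so, in every building and at every load below one, if and only if

$$\frac{\log f(x)}{\log x}\to\infty\qquad\text{and}\qquad \frac{\log f(x)}{x\log x}\to 0\qquad (x\to\infty). \tag{1}$$

The two conditions exclude two different failures. Under a polynomial cost, a stream of short rides can hold an elevator in one part of the building for ever. Under a very steep cost, the elevator never accepts the small extra delay that it needs in order to start serving requests efficiently. Both failures occur at arbitrarily low load. The positive result allows any number of elevators and arbitrary traffic. It requires that waiting passengers can be reassigned, and can be left for a later trip.

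Our load condition is a version of that of Hauptmeier et al. (2000), written in the rate and burst form of Borodin et al. (2001). Using the optimal value as a Lyapunov function, and bounding it by extending the previous solution, is the basic method of model predictive control (Mayne et al. 2000). Exponential weights on delays are also familiar from queueing (Shakkottai and Stolyar 2002). The main new step is to show that under (1) the remaining cost of an optimal plan decays geometrically along the plan. This forces the plan to be short, and a short plan can absorb new requests cheaply.

In Sect. 2 we formulate the dynamic problem. In Sect. 3 we treat the cost functions that fail. In Sect. 4 we prove the stability result, complete the characterization, and consider Poisson arrivals. Concluding remarks are given in Sect. 5.

## 2 Formulation of the dynamic EDP

### 2.1 Notation and definitions

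A *building* has finitely many floors, one of which is the lobby, and $m$ elevators of capacity $Q$. For distinct floors $a$ and $b$, the *travel time* $\tau_{ab}>0$ is the least time from a stop at $a$ to a stop at $b$, door operations included. Travel times satisfy the triangle inequality. There may also be a stop time for each passenger who enters or leaves.

A *request* $j$ has a release time $r_j\ge0$, an origin, a different destination, and between 1 and $Q$ passengers who travel together. If it is picked up at time $t_j$, each of its passengers has *waiting time* $t_j-r_j$. The *age* of a passenger at time $t$ is $t-r_j$. All sums of costs are taken over passengers.

The *state* of the group describes the position, motion and contents of each elevator. At time 0 all elevators are empty at the lobby. A *plan* is a set of timed routes that starts from a given state and serves the passengers on board and a given set of waiting requests. It obeys the capacity, precedence, reversal and service order constraints of Ruokokoski et al. (2015).

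We depart from their model in three respects. There are no time windows, and a request is not fixed to an elevator before it boards. We also omit their boarding constraints, which force an elevator that loads at a floor to take all matching passengers assigned to it who fit. The negative results of Sect. 3 hold with or without the boarding constraints.

A *tour* is a plan that starts and ends with all elevators empty at the lobby. The positive results use only the following properties of plans.

- **(P1)** A plan can be cut at any instant. Its remainder is a plan from the state reached, and it can be replaced by any other plan from that state. Requests outside a plan do not restrict it, and a request can be deleted from a plan without changing the timing.
- **(P2)** There is an integer $D\ge1$ such that, from any state, the elevators can be brought empty to the lobby within time $D$ without picking up anybody. We call this a *reset*. Any single request can be served by a tour of duration at most $D$.
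- **(P3)** There is a constant $\mu>0$ such that at most $\mu y$ passengers can be both picked up and delivered in a period of length $y$. One can take $\mu=mQ/\min\tau_{ab}$.

The positive results therefore apply to any dial-a-ride system with these properties. We assume that minima over plans are attained. This holds in the static EDP, where there are finitely many sets of routes and each is best executed as early as possible.

### 2.2 Load and the rolling horizon policy

The *work* $w(R)$ of a finite set $R$ of requests is the least duration of a tour that serves $R$, release times being ignored. By (P1), $w$ is monotone and subadditive. Let $R(I)$ be the set of requests released in a time interval $I$. A stream of requests is a *$(\rho,B)$-stream* if

$$w(R(I))\le \rho|I|+B\qquad\text{for all bounded intervals } I. \tag{2}$$

We call $\rho\ge 0$ the *load* and $B\geq 0$ the *burst size*. Load one is the natural limit, because a policy that picks everybody up within time $Z$ shows that $w(R([0,t]))\le t+Z+D$ for all $t$.

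The *rolling horizon policy* with cost $f$ reoptimizes at a set of instants called *epochs*. Every bounded interval contains finitely many of them. At an epoch, all requests released so far become *known*, and the policy selects a plan for the known waiting requests that minimizes

$$\sum_j f(t_j-r_j). \tag{3}$$

It follows this plan until the next epoch. A *run* is an evolution of this kind, with any choice among optimal plans. A run has *delay* $\Delta\ge0$ if every request becomes known within time $\Delta$ of its release. This covers reoptimization at every release as well as periodic reoptimization.

### 2.3 Cost functions

A *cost function* is a convex, strictly increasing, continuously differentiable function $f$ on $[0,\infty)$ with $f(0)=0$. We write $\varphi=f'$ for the rate at which a waiting passenger accrues cost. It is nondecreasing and is positive on $(0,\infty)$. Convexity gives, for $x>0$,

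$$\tfrac x2\,\varphi(\tfrac x2)\le f(x)\le x\varphi(x)\le f(2x). \tag{4}$$

We call $f$ *safe* if for every building, every $\rho<1$, and all $B$ and $\Delta$, there is a finite bound on the waiting times in all runs with delay $\Delta$ on all $(\rho,B)$-streams.

To obtain a dichotomy we exclude functions whose growth rate oscillates. We call $f$ *regular* if, for large $x$, the function $h=\varphi'/\varphi$ exists and is continuous, both $h(x)$ and $xh(x)$ are monotone, and $h(x)/\log x$ has a limit in $[0,\infty]$. Every cost function built from arithmetic operations, exponentials and logarithms is regular, because such functions are closed under differentiation and are eventually monotone (Hardy 1910). Logarithms are natural unless a base is shown.

## 3 Cost functions that are not safe

The buildings in this section have one elevator and no stop times. The travel time between two floors is their difference in height plus a door time $\delta$, which may be any fixed number in $[0,1)$.

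### 3.1 Slowly growing costs

As in the examples of Hauptmeier et al. (2000), new requests near the elevator keep it away from old ones. One might expect a convex cost to end this once the old requests are old enough. But the longer the distant queue becomes, the longer a nearby passenger would have to wait if the elevator left. For a polynomial cost the two effects have the same order.

**Theorem 1** *Let $f$ be a cost function such that $f(2x)/f(x)$ is bounded for large $x$. For every $\rho>0$ there are a building with one elevator and four floors, and a $(\rho,B)$-stream for some $B$, with the following property. In every run in which all release times are epochs, infinitely many passengers are never picked up.*

*Proof* Let $Q=\max\{2,\lceil2/\rho\rceil\}$. Choose $C_1$ and $x_0$ such that $f(6Qx)\le C_1f(x)$ for $x\ge x_0$, and choose an integer $L>\max\{C_1,x_0,3\}$. The floors are $u,v,a,b$ from bottom to top. The lobby is $u$, and $\tau_{uv}=1$, $\tau_{va}=\tau_{ab}=L$.

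At each integer time $t\ge0$ a *short* request of one passenger is released. It goes from $u$ to $v$ if $t$ is even, and from $v$ to $u$ if $t$ is odd. At times $0,P,2P,\dots$, where $P=2LQ$, a *long* request of $Q$ passengers from $a$ to $b$ is released.

The short requests of an interval $I$ can be served in $\lceil(|I|/2+1)/Q\rceil$ round trips of duration 2. The long ones can be served in time $2L(|I|/P+1)+2L+2$. Hence (2) holds with load $2/Q\le\rho$ and $B=4L+6$.

We show by induction that at each integer time $t$ the elevator is empty at the origin of the new short request, all earlier short requests have been served, and no long request has been picked up. This is true at $t=0$. Suppose that it is true at $t$. Let $n=\lfloor t/P\rfloor+1$ be the number of long requests, and let $d\in[L,L+1]$ be the travel time to $a$.

The $i$th pickup of a long request cannot occur before $t+d+2L(i-1)$. For given pickup times it is cheapest, by convexity, to take the long requests in the order of their release. Put

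$$x_i=t-(i-1)P+d+2L(i-1),\qquad \Gamma=Q\sum_{i=1}^nf(x_i).$$

Thus $x_i$ is the wait of the $i$th long request if the short one is ignored. From $(n-1)P\le t<nP$ and $P\geq 2L$ we get

$$Ln\le x_i\le 3QLn-2 .$$

Consider the plan that serves the short request at once and then the long ones in order. It increases each $x_i$ by at most 2. By (4) its cost is at most

$$\Gamma+2Qn\,\varphi(3QLn)\le\Gamma+\frac{f(6QLn)}{L}<\Gamma+f(Ln). \tag{5}$$

Consider next a plan in which exactly $k\ge1$ long requests are picked up before the short one. A long request fills the elevator, so the $k$th is delivered before the short one is picked up. The short request therefore waits at least $2Lk$. The $k$th and $(k+1)$st long pickups are at least $3L$ apart instead of $2L$, so each of the last $n-k$ long requests is delayed by at least $L$. The cost is at least

$$\Gamma+f(2Lk)+Q(n-k)L\,\varphi(Ln).$$

If $k\ge n/2$, the second term is at least $f(Ln)$. If $k<n/2$, the third term is at least $Ln\,\varphi(Ln)\ge f(Ln)$. By (5) the plan is not optimal.

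So every optimal plan picks up the short request first, and by the capacity constraint delivers it before any long pickup. Delivering it later than $t+1$ would delay all the long requests. Hence it is delivered at $t+1$, also if there are epochs between $t$ and $t+1$. This completes the induction. □

### 3.2 Rapidly growing costs

In the next example the elevator shuttles between the two ends of the building and carries one passenger in each direction. Serving two passengers in succession at the same end would let it catch up, but would first delay somebody at the other end. A very steep cost never accepts this delay.

**Theorem 2** *Let $f$ be a cost function for which there is an $s$ with $f(x+s)>xf(x)$ for all large $x$. For every $\rho>0$ there are a building with one elevator and five floors, and a $(\rho,B)$-stream for some $B$, with the following property. In every run in which all release times are epochs, the waiting time of the $j$th passenger is of order $\sqrt j$. The same conclusion holds if (3) is replaced by the longest waiting time.*

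*Proof* We may assume that $s\ge1$ and $\rho\le1$. Choose $T\ge4s/\rho$ such that $f(x+s)>xf(x)$ for all $x\ge2T$. Let $Q=1$. The floors are the lobby and, from bottom to top, $a,a',b',b$. The travel time from the lobby to $a$ is $2T$, and

$$\tau_{aa'}=\tau_{bb'}=s,\qquad \tau_{a'b}=\tau_{b'a}=T-s.$$

Request $j\ge1$ goes from $a$ to $a'$ if $j$ is odd, and from $b$ to $b'$ if $j$ is even. Define

$$p_j=(j+1)T,\qquad x_j=2T+\tfrac s2(\sqrt j-1),\qquad r_j=p_j-x_j .$$

Then $r_1=0$, $r_{j+1}-r_j\ge T/2$ and $r_{j+1}<p_j$. The requests of an interval $I$ can be served by taking first the odd ones and then the even ones, at $2s$ time units each. This gives $w(R(I))\le 2s(2|I|/T+1)+6T$, so the load is at most $\rho$.

We show by induction over the epochs that every selected plan picks up each of its requests $k$ at time $p_k$. Then request $k$ waits $x_k$, which proves the theorem.

Consider an epoch at which requests $i,\dots,j$ are waiting. The plan with pickups at $p_i,\dots,p_j$ is feasible, since it is the previous plan, extended if necessary by request $j$. We call it the natural plan. As $r_j\le p_i$, we have $j-i\le x_j/T\le2\sqrt j$. Consequently

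$$x_j-x_i=\frac s2\cdot\frac{j-i}{\sqrt j+\sqrt i}\le s,\qquad j-i+1\le x_j .$$

The cost of the natural plan is therefore at most $x_jf(x_j)$.

Now join any other plan to the route executed so far. Two pickups at the same end of the building are at least $2s$ apart, and two pickups at different ends are at least $T$ apart. If the requests are picked up in the order of their indices, request $k$ is picked up no earlier than $p_k$. A delay of one request is then passed on to request $j$, so the plan is strictly worse than the natural plan unless all its pickup times are the same.

Otherwise, let $k$ be the first position in which the order differs, and let $k'>k$ be the request in that position. There are two cases.

1. Requests $k$ and $k'$ start at the same end. Then $k'$ is picked up no earlier than $p_k$, and $k$ at least $2s$ later.
2. They start at different ends. If $k\ge2$, then $k'$ is picked up no earlier than $p_{k-1}+2s$. If $k=1$, it is picked up no earlier than $p_1$. Request $k$ follows at least $T\ge 2s$ later.

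In both cases request $k$ waits at least $x_k+2s\ge x_j+s$. The plan costs at least $f(x_j+s)>x_jf(x_j)$ and is not optimal.

If the objective is the longest waiting time, take $s=1$ and any $T\ge4/\rho$. The natural plan has value $x_j$, and the same argument shows that every plan with other pickup times has a larger value. □

*Remark 1* The plan in (5), the natural plan, and the tours used to bound the load all satisfy the boarding constraints. Hence Theorems 1 and 2 remain true when these constraints are imposed. With one elevator it also makes no difference whether requests can be reassigned.

## 4 Stability analysis

### 4.1 Scales

Fix a building, a load $\rho<1$, a burst size $B$ and a delay $\Delta$. Define

$$q=\Big\lceil\frac2{1-\rho}\Big\rceil,\qquad c=2D+q+1+\lceil4\mu q(D+q)\rceil .$$

These constants do not depend on $f$, $B$ or $\Delta$.

A *scale* for a cost function $f$ consists of a positive integer $\ell\ge B+\Delta$, an even integer $N$, and numbers $\kappa\ge2$ and $Z\ge2N\ell$ such that, with $X=N\ell$ and $K=c\kappa^c$,

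$$\varphi(x+\ell)\ge2\varphi(x)\qquad\text{for } X/4\le x\le2X, \tag{6}$$

$$\varphi(x+\ell)\le\kappa\varphi(x)\qquad\text{for } X/4\le x\le2Z, \tag{7}$$

$$\varphi(Z-\ell)\ge NX\varphi(X), \tag{8}$$

$$N\ge K^4. \tag{9}$$

Thus $\ell$ is a time step in which the cost rate at least doubles but grows by no more than the factor $\kappa$. We will show that $X$ bounds the length of every plan and that $Z$ bounds every wait. Note that (9) implies $N\ge256$, $N\ge4c$ and $N>3K^2$.

Fix a scale and a run with delay $\Delta$ on a $(\rho,B)$-stream. Let $t_j$ denote the pickup times in the plan that is current at time $t$; at an epoch this means the new plan. The *remaining cost* is

$$V(t)=\sum_j\int_t^{t_j}\varphi(y-r_j)\,dy ,$$

where the sum is over the known waiting passengers. We put $V(t)=0$ for $t<0$. The remaining cost differs from (3) by a term that does not depend on the plan. By (P1) the remainder of an optimal plan is optimal. Hence, at every time $t$, the value $V(t)$ is the minimum remaining cost over all plans from the current state.

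Let $A(t)$ be the cost accrued during $[t-\ell,t]$ by passengers while they are known and waiting. Write $\gamma_j$ for the age of passenger $j$ at time $t$. A passenger who is waiting at $t$ with $\gamma_j\ge X/2$ was known and waiting throughout that interval. Therefore

$$A(t)\ge\ell\sum_{j:\ \gamma_j\ge X/2}\varphi(\gamma_j-\ell), \tag{10}$$

where the sum is over the passengers waiting at $t$. We measure costs in the unit $U=\ell^2\varphi(X)$.

### 4.2 Three comparisons

Each of the following lemmas compares an optimal plan with an explicit alternative. The first shows that a long plan has many late pickups.

**Lemma 1** *Let an optimal plan selected at time $t_0$ pick up its $n$ requests at times $t_1\le\dots\le t_n$. Then $t_n-t_i\le2D(n-i)$ for $i=0,\dots,n$.*

*Proof* Let $i$ be the largest index in $\{0,\dots,n\}$ that minimizes $t_i-2Di$. It suffices to show that $i=n$. If $i<n$, then $t_j>t_i+2D(j-i)$ for all $j>i$. Follow the plan up to time $t_i$, reset, and serve the remaining requests in order with one tour each. Request $j>i$ is then picked up by time $t_i+D+D(j-i)<t_j$. This contradicts optimality. □

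The second lemma shows that new requests are cheap as long as plans are short.

**Lemma 2** *Suppose that at each epoch in $(t-\ell,t]$ the plan being replaced has no pickup more than $X$ after that epoch. Then*

$$V(t)+A(t)\le V(t-\ell)+KNU. \tag{11}$$

*If there is no epoch in $(t-\ell,t]$, the term $KNU$ can be omitted.*

*Proof* Between epochs, $V$ decreases by exactly the cost accrued. At an epoch, the requests that become known were released within the last $\Delta$ time units, so their work is at most $\Delta+B\le\ell$. One feasible plan follows the old plan until its last pickup, resets, and serves the new requests in one tour. The old passengers keep their pickup times. Each new passenger is picked up within time $X+(D+1)\ell\le2X$, at an age of at most $X+(D+2)\ell$. By (7), $V$ thus increases by at most $2X\kappa^{D+2}\varphi(X)$ per new passenger.

The passengers who become known in $(t-\ell,t]$ were released in an interval of length $\ell+\Delta$. By (2) and (P3) there are at most $2\mu\ell$ of them. The total increase is at most $4\mu\kappa^{D+2}NU\le KNU$. □

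The third lemma is the central estimate. It bounds all the remaining cost by the cost accrued in the last time step. Serving requests in order of release would not give this bound, since a few slightly older passengers could then hold up many others. We therefore serve the oldest few separately.

**Lemma 3** *Suppose that at time $t$ no waiting passenger has age at least $Z$, and fewer than $\ell$ have age at least $2X$. Then*

$$V(t)\le K\big(A(t)+2^{-N/2}U\big). \tag{12}$$

*Proof* Let $z$ be the larger of $X/2$ and the $\ell$th largest age of a known waiting passenger. If there are fewer than $\ell$ such passengers, let $z=X/2$. Then $X/2\le z<2X$.

Call a passenger *urgent* if $\gamma_j>z$. There are at most $\ell-1$ urgent passengers. Divide the other known waiting passengers into blocks $k=0,1,\dots$, where block $k$ consists of those with

$$z-(k+1)q\ell<\gamma_j\le z-kq\ell .$$

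By (2), the work of a block is at most $\rho q\ell+\ell\le(q-1)\ell$. By (P3), a block has at most $\mu q\ell$ passengers.

Consider the plan that resets, serves the urgent requests with one tour each, and then serves blocks $0,1,\dots$ with one shortest tour each. The urgent requests are finished within time $D\ell$. By (7), an urgent passenger $j$ has remaining cost at most

$$D\ell\,\varphi(\gamma_j+D\ell)\le D\kappa^{D+1}\,\ell\,\varphi(\gamma_j-\ell).$$

By (10), the urgent passengers together contribute at most $D\kappa^{D+1}A(t)$.

Block $k$ is finished within time $D\ell+(k+1)(q-1)\ell\le(D+q)(k+1)\ell$. Its passengers are therefore picked up at an age of at most

$$z-kq\ell+D\ell+(k+1)(q-1)\ell\le z-k\ell+(D+q)\ell .$$

If the block is nonempty, then $k\ell\le z/q\le z/2$, and so $z-k\ell\ge X/4$. From (6) and (7) we obtain

$$\varphi\big(z-k\ell+(D+q)\ell\big)\le\kappa^{D+q}\varphi(z-k\ell)\le\kappa^{D+q+1}\,2^{-k}\varphi(z-\ell).$$

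Since $\sum_{k\ge0}(k+1)2^{-k}=4$, the blocks together contribute at most

$$4\mu q(D+q)\,\kappa^{D+q+1}\,\ell^2\varphi(z-\ell).$$

If $z>X/2$, at least $\ell$ passengers have age at least $z$, and (10) gives $\ell^2\varphi(z-\ell)\le A(t)$. If $z=X/2$, then (6) gives $\ell^2\varphi(z-\ell)\le2^{-N/2}U$. Adding the two contributions and using the definition of $K$ yields (12). □

### 4.3 A bound on the waiting times

**Theorem 3** *Let $\rho<1$, and let $f$ be a cost function that has a scale $(\ell,N,\kappa,Z)$. Then no passenger waits longer than $Z$ in any run with delay $\Delta$ on a $(\rho,B)$-stream.*

*Proof* We prove by induction over the epochs that the plan selected at an epoch $t^*$ has no pickup after $t^*+X$. Assume this for all epochs before $t^*$.

Consider the evolution that agrees with the given run up to $t^*$ and afterwards follows the plan selected at $t^*$. It has no further epochs and ignores all later requests. In the rest of the proof $V$ and $A$ refer to this evolution. The hypothesis of Lemma 2 holds at all times.

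*Step 1: the remaining cost is bounded.* We claim that, for all $t$,

$$V(t)\le2K^2NU, \tag{13}$$

and that the hypothesis of Lemma 3 holds at $t$. Both statements are trivial for $t<0$. Suppose that (13) holds at $t-\ell$. Then (11) gives

$$A(t)\le3K^2NU<N^2U .$$

If $\ell$ waiting passengers had age at least $2X$ at time $t$, then (10) and (6) would give

$$A(t)\ge\ell^2\varphi(2X-\ell)\ge2^{N-1}U>N^2U.$$

If one had age at least $Z$, then (10) and (8) would give

$$A(t)\ge\ell\,\varphi(Z-\ell)\ge N^2U.$$

Both are impossible, so Lemma 3 applies. Eliminating $A(t)$ from (11) and (12), we get

$$\Big(1+\frac1K\Big)V(t)\le V(t-\ell)+KNU+2^{-N/2}U. \tag{14}$$

The right-hand side is at most $2K^2NU+2KNU=(1+1/K)\,2K^2NU$. This proves (13) at $t$, and the claim follows.

*Step 2: the remaining cost decays along the plan.* There are no epochs after $t^*$. For $t\ge t^*+\ell$, inequality (14) therefore holds without the term $KNU$. We apply it $N/2$ times, starting from (13) at $t^*$, and use $(1+1/K)^K\ge2$. This gives

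$$V(t^*+X/2)\le\Big(2K^2N\,2^{-N/(2K)}+K\,2^{-N/2}\Big)U\le N^2\,2^{-N/(2K)}\,U<\frac UK. \tag{15}$$

The last inequality holds because $K\le N^{1/4}$, and $N^{9/4}<2^{N^{3/4}/2}$ for $N\ge256$.

*Step 3: the plan is short.* Suppose that the plan selected at $t^*$ has a pickup after $t^*+X$. By Lemma 1 it has at least $X/(2D)\ge\ell$ requests, and the last $\ell$ of them are picked up after $t^*+X-2D\ell$. These requests are waiting throughout the interval

$$[\,t^*+X-(2D+1)\ell,\ \ t^*+X-2D\ell\,],$$

which lies after $t^*+X/2$. During this interval their ages are at least $X-(2D+1)\ell$. By (7),

$$V(t^*+X/2)\ge\ell^2\varphi\big(X-(2D+1)\ell\big)\ge\frac{U}{\kappa^{2D+1}}\ge\frac UK .$$

This contradicts (15) and completes the induction.

Finally, let $t$ be any time at which a known passenger is waiting in the given run, and let $t^*$ be the last epoch not after $t$. The run agrees up to $t$ with the evolution defined by $t^*$. By Step 1 the passenger has age less than $Z$. A passenger who is not yet known has age at most $\Delta<Z$. □

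### 4.4 Characterization of the safe cost functions

**Theorem 4** *A regular cost function $f$ is safe if and only if it satisfies (1). If it does not satisfy (1), then for every $\rho>0$ there are a building with one elevator and a $(\rho,B)$-stream, for some $B$, on which the waiting times are unbounded in every run that reoptimizes at each release.*

*Proof* By regularity the limits

$$\alpha=\lim_{x\to\infty}xh(x),\qquad\beta=\lim_{x\to\infty}\frac{h(x)}{\log x}$$

exist in $[0,\infty]$. By l'Hôpital's rule, $\log\varphi(x)/\log x\to\alpha$ and $\log\varphi(x)/(x\log x)\to\beta$. Since $\varphi(x-1)\le f(x)\le x\varphi(x)$ for $x\geq1$, condition (1) is equivalent to $\alpha=\infty$ and $\beta=0$.

Suppose that $\alpha<\infty$. Then $\varphi(2x)\le2^{\alpha+1}\varphi(x)$ for large $x$. By (4),

$$\frac{f(2x)}{f(x)}\le\frac{4\varphi(2x)}{\varphi(x/2)}\le4^{\alpha+2},$$

and Theorem 1 applies.

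Suppose that $\beta>0$. Choose $\beta'>0$ with $h(x)\ge\beta'\log x$ for large $x$, and put $s=1+3/\beta'$. For large $x$,

$$f(x+s)\ge\varphi(x+s-1)\ge x^3\varphi(x)\ge x^2f(x),$$

and Theorem 2 applies.

Suppose finally that $\alpha=\infty$ and $\beta=0$. By Theorem 3 it suffices to find a scale for any given building, $\rho<1$, $B$ and $\Delta$. We take $Z=X^2$. For large $X$ we have $xh(x)\ge3$ on $[X,\infty)$, and hence

$$\varphi(Z-\ell)\ge(X/2)^3\varphi(X)\ge NX\varphi(X). \tag{16}$$

So (8) holds. As $h$ is eventually monotone, there are two cases for the remaining conditions.

1. *The function $h$ tends to zero.* For large $x$, $h(x)$ is then positive and nonincreasing, and $xh(x)$ is nondecreasing. For large $y$, let $\ell=\lceil1/h(4y)\rceil$, and let $N$ be the smallest even integer with $N\ell\ge y$. As $y\to\infty$, we have $\ell\to\infty$, $\ell/y\to0$ and $N\to\infty$. In particular, $y\le X$ and $2X+\ell\le4y$ for large $y$.

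   On $[X/4,2X+\ell]$ we have $h\ge h(4y)\ge1/\ell$, which gives (6). On $[X/4,\infty)$ we have $h\le h(y/4)\le16h(4y)\le32/\ell$, which gives (7) with $\kappa=e^{32}$. Since $K$ is then fixed, both (9) and $\ell\ge B+\Delta$ hold for large $y$.

2. *There is a $\theta>0$ with $h(x)\ge\theta$ for large $x$.* Fix an integer $\ell\ge\max\{B+\Delta,1/\theta\}$, and let $N\to\infty$ through the even integers. Then (6) holds for large $N$. Since $\beta=0$, the maximum of $h$ on $[X/4,2X^2+\ell]$ is $o(\log N)$. Thus (7) holds with $\kappa=N^{o(1)}$. It follows that $K^4=N^{o(1)}$, and (9) holds for large $N$. □

*Example 1* The costs $x^p$ with $p\ge1$ are not safe. The cost $e^{\theta x}-1$ is safe for every $\theta>0$. The costs $(1+x)^x-1$ and $e^{x^2}-1$ are not safe.

Although no single power works in all buildings, each building has powers that work at a given load.

**Corollary 1** *For every building and every $\rho<1$ there is a $p_0$ with the following property. For all $p\ge p_0$, $B$ and $\Delta$, the cost $x^p$ keeps the waiting times bounded in all runs with delay $\Delta$ on all $(\rho,B)$-streams.*

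*Proof* Let $\kappa=e^{12}$, and let $N$ be the largest even integer not exceeding $(p-1)/2$. For large $p$, (9) holds and $2N\le p-1\le3N$. Take any positive integer $\ell\ge B+\Delta$, and let $Z=X^2$. The ratio $\varphi(x+\ell)/\varphi(x)=(1+\ell/x)^{p-1}$ is at least $(1+\frac1{2N})^{2N}\ge2$ for $x\le2X$. It is at most $(1+4/N)^{3N}\le\kappa$ for $x\ge X/4$. Inequality (16) also holds, so Theorem 3 applies. □

### 4.5 A parameter-free cost function and Poisson arrivals

Consider

$$f_*(x)=(1+x)^{\log(1+x)}-1 .$$

With $u=\log(1+x)>0$, its derivative is $\varphi(x)=2ue^{u^2-u}$, and $h(x)=(2u-1+1/u)/(1+x)>0$. Hence $f_*$ is a regular cost function, and $h(x)\sim2(\log x)/x$.

**Theorem 5** *For every building and every $\rho<1$ there is a constant $C$ with the following property. In every run with cost $f_*$ and delay $\Delta$ on a $(\rho,B)$-stream, all waiting times are at most $C\,b\log b$, where $b=B+\Delta+2$.*

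*Proof* We use Case 1 in the proof of Theorem 4. Conditions (6) and (9) hold, and (7) holds for all $x\ge X/4$, once $y$ exceeds a threshold that depends only on the building and $\rho$. For large $y$ we also have $\ell\ge y/\log y$. Therefore $y=C'b\log b$, with a large constant $C'$, gives $\ell\ge B+\Delta$.

For large $X$ we have $xh(x)\ge\log X$ on $[X,\infty)$. It follows that $\varphi(8X)\ge X^{\log8}\varphi(X)\ge X^2\varphi(X)$, so (8) holds with $Z=9X$. Theorem 3 now bounds the waiting times by $9X\le18y$. □

For fixed $\Delta$, the dependence on $B$ is optimal up to the logarithmic factor, among all policies. Indeed, $\lfloor B/D\rfloor$ simultaneous requests form a $(\rho,B)$-stream. By (P3), one of them waits at least $(\lfloor B/D\rfloor-mQ)/\mu$.

Suppose now that the requests of each origin, destination and size arrive according to independent Poisson processes. The *load* of this traffic is

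$$\rho_0=\lim_{u\to\infty}\frac{\mathbb E\,w(R([0,u)))}{u}.$$

The limit exists by subadditivity.

**Corollary 2** *Under Poisson traffic with $\rho_0<1$, consider the rolling horizon policy with cost $f_*$ and a fixed delay $\Delta$. Almost surely, the longest time that any passenger has waited by time $t$ is $O(\log t\log\log t)$.*

*Proof* Choose $\rho\in(\rho_0,1)$ and $u>0$ such that the variables $w_i=w(R([(i-1)u,iu)))$ have mean less than $\rho u$. They are independent and identically distributed, and each is at most $D$ times a Poisson variable. Hence there is an $\eta>0$ with $\mathbb E\,e^{\eta(w_1-\rho u)}\le1$.

By Markov's inequality, a given sum of consecutive terms $w_i-\rho u$ exceeds $(4/\eta)\log n$ with probability at most $n^{-4}$. There are at most $n^2$ such sums with indices up to $n$. By the Borel–Cantelli lemma, almost surely none of them exceeds this bound once $n$ is large.

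Every interval $I$ is covered by consecutive intervals $[(i-1)u,iu)$ of total length at most $|I|+2u$. Since $w$ is monotone and subadditive, the requests released by time $t$ almost surely form a $(\rho,O(\log t))$-stream for all large $t$. Up to time $t$ the run coincides with a run on this stream, and Theorem 5 gives the result. □

## 5 Concluding remarks and further research

We have characterized the regular cost functions for which exact rolling horizon dispatching keeps waiting times bounded in all buildings and at all loads below one. They form the range (1). Squared waiting times fail because they grow too slowly, and the longest waiting time fails because it penalizes small delays too heavily. Within the range, stability needs no forecast of the traffic and no restriction on changing the routes. The cost $f_*$ also gives logarithmic waiting times, up to a factor $\log\log t$, under Poisson arrivals.

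The results are qualitative. The constants in Sect. 4 are large, and the buildings in Sect. 3 become tall as the load decreases. It would be useful to know how the least exponent in Corollary 1 depends on the height of the building. Our proof uses optimality only against the explicit plans of Lemmas 1–3, which suggests including these plans among the candidates of a heuristic solver.

Three questions remain open here. The first is whether the positive result extends to forced boarding and to immediate assignment, both of which violate (P1). The second is whether squared waiting times can be unstable under Poisson arrivals; the stream in Theorem 1 is periodic. The third concerns the linear cost with hard time windows used by Ruokokoski et al. (2015): we do not know whether sufficiently wide windows keep every static problem feasible at loads below one.

## References

Borodin A, Kleinberg J, Raghavan P, Sudan M, Williamson DP (2001) Adversarial queuing theory. J ACM 48(1):13–38

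Botros A, Gilhuly B, Wilde N, Sadeghi A, Alonso-Mora J, Smith SL (2023) Optimizing task waiting times in dynamic vehicle routing. arXiv:2307.03984

Crites RH, Barto AG (1998) Elevator group control using multiple reinforcement learning agents. Mach Learn 33:235–262

Hardy GH (1910) Orders of infinity. Cambridge University Press, Cambridge

Hauptmeier D, Krumke SO, Rambau J (2000) The online dial-a-ride problem under reasonable load. In: Algorithms and complexity (CIAC 2000). Lecture Notes in Computer Science, vol 1767. Springer, Berlin, pp 125–136

Hiller B, Klug T, Tuchscherer A (2014) An exact reoptimization algorithm for the scheduling of elevator groups. Flex Serv Manuf J 26:585–608

Krumke SO, Rambau J (2012) Stability with uniform bounds for on-line dial-a-ride problems under reasonable load. In: Johansson R, Rantzer A (eds) Distributed decision making and control. Lecture Notes in Control and Information Sciences, vol 417. Springer, London, pp 387–412

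Mayne DQ, Rawlings JB, Rao CV, Scokaert POM (2000) Constrained model predictive control: stability and optimality. Automatica 36:789–814

Pavone M, Frazzoli E, Bullo F (2009) Distributed and adaptive algorithms for vehicle routing in a stochastic and dynamic environment. arXiv:0903.3624

Ruokokoski M, Ehtamo H, Pardalos PM (2015) Elevator dispatching problem: a mixed integer linear programming formulation and polyhedral results. J Comb Optim 29:750–780

Shakkottai S, Stolyar AL (2002) Scheduling for multiple flows sharing a time-varying channel: the exponential rule. Am Math Soc Transl Ser 2 207:185–202

Tanaka S, Uraguchi Y, Araki M (2005) Dynamic optimization of the operation of single-car elevator systems with destination hall call registration: part II, the solution algorithm. Eur J Oper Res 167:574–587

Tyni T, Ylinen J (2001) Genetic algorithms in elevator car routing problem. In: Proceedings of GECCO-2001. Morgan Kaufmann, San Francisco, pp 1413–1422

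Yu L, Mabu S, Hirasawa K (2010) Multi-car elevator system using genetic network programming for high-rise building. In: IEEE international conference on systems, man and cybernetics, pp 1216–1222
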